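\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hF}{\widehat{F}}
\newcommand{\hg}{\widehat{g}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hsucc}{\widehat{\succ}}

\title{Subset Selection from Biased Rankings:\\ A Short Proof That Representational Constraints Are Effective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boehmer, Celis, Huang, Mehrotra, and Vishnoi (ICML 2023) showed that, for smooth multiwinner score functions, greedy selection under a group quota turns biased rankings into a committee that is nearly optimal for the unbiased rankings. We give a short, self-contained proof of this theorem. It consists of one telescoping sum and one Chernoff bound. The proof also lowers the sufficient number of rankings: its dependence on the smoothness parameter $\alpha$ drops from $1/\alpha^2$ to $1/\alpha$, which is optimal. We state smoothness in the form in which the original proof uses it. This differs from the printed definition in three places, and examples with three candidates show that the theorem is false if any of the three is left as printed.
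\end{abstract}

\section{Introduction}\label{sec:intro}

Hiring panels, recommender systems, and electorates often choose $k$ out of $m$ candidates on the basis of $n$ rankings. A multiwinner score function converts the rankings into a score for each committee. If the rankings are biased against a group of candidates, then a committee with a high observed score can have a low score under the unbiased, or \emph{latent}, rankings. A common remedy is a representational constraint, which reserves some seats for that group.

Boehmer et al.\ \cite[Theorem 4.2]{BCHMV} proved that this remedy works for every $(\alpha,\beta,\gamma)$-smooth score function. Given
\begin{equation}\label{eq:old}
 n\ \ge\ \frac{16k}{(\alpha\min\{\eps,1-\gamma\})^2}\cdot\log\frac{m}{\delta}
\end{equation}
independent biased rankings, the greedy algorithm with a suitable quota obtains a $(\beta-\eps)$-fraction of the optimal latent score with probability at least $1-\delta$.

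Their proof \cite[Section 5.1]{BCHMV} compares the output $S$ with the set $M$ of the $k$ individually strongest candidates. For each greedy step, it passes several times between empirical and expected marginal scores, and tracks the error of each passage. It then sorts the candidates selected so far, distinguishes two cases, and replaces these candidates one by one with members of $M$. A further chain of replacements, with an error term in each link, compares $M$ with the optimal committee.

\paragraph{Our Contributions.}
We analyze the same algorithm by a simpler argument (Theorem~\ref{thm:main}), based on two observations.
\begin{itemize}
\item \emph{One pass from $M$ to $S$ suffices.} Swap the members of $S$ into $M$ in the order in which they were selected. Each swap loses at most $1/\beta-1$ times the gain of the corresponding greedy step, and both the losses and the gains telescope (Lemma~\ref{lem:exchange}). This replaces the sorting, the two cases, and the separate chain for every step.
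\item \emph{No score has to be estimated.} Both the algorithm and its guarantee only compare pairs of committees. It is enough that the sample never reverses a comparison that is lopsided in expectation (Lemma~\ref{lem:chernoff}). Hence no error terms are carried through the proof.
\end{itemize}
As a by-product, $\alpha^2$ in \eqref{eq:old} improves to $\alpha$. The proof uses no result of \cite{BCHMV}. Remark~\ref{rem:printed} lists the three corrections that the printed definition of smoothness needs, and Section~\ref{sec:impossible} shows that they are necessary.

\section{Other Related Work}\label{sec:related}

Kleinberg and Raghavan \cite{KR} showed that a representational constraint can raise latent utility when candidates have biased numerical scores. Mehrotra and Vishnoi \cite{MV} study this question for submodular objectives built from numerical scores. For the theorem considered here, we know of no proof other than the one in \cite{BCHMV}.

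Our two tools are standard. Greedy submodular maximization under matroid constraints, which include group quotas, goes back to Fisher, Nemhauser, and Wolsey \cite{FNW}, and Goundan and Schulz \cite{GS} treat approximate greedy steps. It is customary in this literature to match the greedy solution with a benchmark inside each group, with common elements matched to themselves. It is also customary to consider hybrids of a greedy prefix and a benchmark suffix; the closest explicit argument that we know is by Kleinberg, Ryu, and Tardos \cite[Proposition 5]{KRT}. That argument loses a factor of $2$. Our observation is that order preservation, as defined in \cite{BCHMV}, is exactly the inequality that removes this loss. Lemma~\ref{lem:chernoff} is a routine use of the exponential moment method of Chernoff \cite{Che} and Hoeffding \cite{Hoe}.

\section{Models of Score Functions, Bias, and Representational Constraints}\label{sec:model}

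We recall the parts of the model of \cite{BCHMV} that we need. The set $C$ of $m$ candidates is partitioned into an advantaged group $G_1$ and a disadvantaged group $G_2$, and the committee size is $1\le k\le m$. For a set function $h$ and $c\notin T$, we write $T+c\coloneqq T\cup\{c\}$, $h(c)\coloneqq h(\{c\})$, and $h_T(c)\coloneqq h(T+c)-h(T)$.

\paragraph{Score functions.}
A voter with ranking $\succ$ awards the score $f(T,\succ)\ge 0$ to $T\subseteq C$, where $f(\cdot,\succ)$ is monotone and submodular. Every multiwinner score function \cite[Definition 3.2]{BCHMV} is a sum of such terms, and we use no other property of these functions. For instance, SNTV awards $1$ if $T$ contains the top candidate and $0$ otherwise, and the Chamberlin--Courant rule ($\ell_1$-CC) awards $m$ minus the best position of a member of $T$. Let $\tau\coloneqq\max_{c,\succ}f(c,\succ)>0$. This is the score of a voter's top candidate, denoted $\tau_1(f)$ in \cite{BCHMV}.

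\paragraph{Latent and biased preferences.}
Each voter $v\in[n]$ has a latent ranking $\succ_v$ with law $\mu$ and a biased ranking $\hsucc_v$ with law $\hmu$. Different voters are independent, but the two rankings of one voter may depend on each other arbitrarily. The latent and observed scores, and their expectations per voter, are
\begin{align*}
 F(T)&\coloneqq\sum\nolimits_{v}f(T,\succ_v), & g(T)&\coloneqq\Ex_{\mu}[f(T,\succ)],\\
 \hF(T)&\coloneqq\sum\nolimits_{v}f(T,\hsucc_v), & \hg(T)&\coloneqq\Ex_{\hmu}[f(T,\hsucc)].
\end{align*}
All four functions are nonnegative, monotone, and submodular. Let $\OPT\coloneqq\max_{|W|=k}F(W)$.

\paragraph{Representational constraints.}
Let $M$ be a fixed set of $k$ candidates with the largest values $g(c)$, and let $\ell\coloneqq|M\cap G_2|$. The selected committee must have size $k$ and belong to $\mathcal{K}(\ell)\coloneqq\{T\subseteq C:|T\cap G_2|\ge\ell\}$.

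\section{Algorithmic Result}\label{sec:result}

\subsection{Smoothness}

\begin{definition}[\textbf{Smoothness}]\label{def:smooth}
For $\alpha,\beta,\gamma\in[0,1]$, the function $F$ is \emph{$(\alpha,\beta,\gamma)$-smooth} with respect to $(\mu,\hmu)$ if the following hold for all $y\in M$, $c\in C\setminus M$, and $T\subseteq U\subseteq C\setminus\{c,y\}$.
\begin{enumerate}[label=(S\arabic*)]
\item $g_{C\setminus\{y\}}(y)\ge\alpha\tau$ and $\hg_{C\setminus\{y\}}(y)\ge\alpha\tau$.
\item $g_T(c)\le g_T(y)$.
\item If $c$ and $y$ are in the same group, then $g_U(y)-g_U(c)\le g_T(y)-g_T(c)$.
\item If $c$ and $y$ are in the same group and $g_T(c)\le\beta\, g_T(y)$, then $\hg_T(c)\le\gamma\,\hg_T(y)$.
\end{enumerate}
\end{definition}

\noindent
In \cite{BCHMV}, (S1) corresponds to the first item of Definition 4.1, (S2) and (S3) to order preservation with respect to $\mu$ (Definition 3.7), and (S4) to order preservation between $\mu$ and $\hmu$ (Definition 3.8). We need order preservation only for pairs with one candidate inside $M$ and one outside.

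\begin{remark}[\textbf{Comparison with the printed definition}]\label{rem:printed}
In three places, Definition~\ref{def:smooth} follows the proof in \cite{BCHMV} rather than the definitions printed there.
\begin{enumerate}
\item The inequalities in (S1) are printed in the opposite direction, which would always allow $\alpha=1$. The proofs of their Lemmas 5.2 and 5.4 use the direction above.
\item The printed form of (S4) exempts the case $g_T(c)=0$. Step 2 in the proof of their Lemma 5.4 applies it without this exemption.
\item The printed form of (S2) covers only pairs from the same group. The proof of their Lemma 5.2 begins by applying it to all $y\in M$ and $c\notin M$.
\end{enumerate}
So we assume nothing beyond what the original proof uses. With the printed form of any one of these conditions, no algorithm achieves the guarantee (Examples~\ref{ex:alpha}--\ref{ex:cross}).
\end{remark}

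\subsection{Main Theorem}

\begin{theorem}[\textbf{Effectiveness of representational constraints}]\label{thm:main}
Let $F$ be $(\alpha,\beta,\gamma)$-smooth with respect to $(\mu,\hmu)$, let $0<\eps,\delta<1$, and suppose that
\begin{equation}\label{eq:new}
 n\ \ge\ \frac{16k}{\alpha\cdot\min\{\eps,1-\gamma\}^2}\cdot\log\frac{m}{\delta}.
\end{equation}
Given $G_1,G_2,k,\ell$, and a value oracle for $\hF$, Algorithm~\ref{alg:greedy} returns a set $S\in\mathcal{K}(\ell)$ of size $k$ with
\[
 \Pr\big[F(S)\ge(\beta-\eps)\cdot\OPT\big]\ \ge\ 1-\delta.
\]
It makes at most $mk$ oracle calls, compares each answer with a running maximum, and performs $O(m)$ other operations.
\end{theorem}

\noindent
Both \eqref{eq:old} and \eqref{eq:new} presuppose $\alpha>0$ and $\gamma<1$. Since $\alpha\le1$, \eqref{eq:old} implies \eqref{eq:new}, so we recover \cite[Theorem 4.2]{BCHMV}.\footnote{The cost is stated there as $O(mk)$ oracle calls and $O(m\log m)$ arithmetic operations. We count the comparison of an oracle answer as part of the call; the algorithm never adds or multiplies scores. If these comparisons are charged separately, then they number $O(mk)$, both here and in \cite{BCHMV}, because the algorithm is the same.}

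\paragraph{Proof overview of Theorem~\ref{thm:main}.}
With high probability, the sample reverses no lopsided comparison. By (S4), each greedy choice is then, as measured by $g$, at least $\beta$ times as good as any omitted member of $M$ from its group. By (S3) and a telescoping sum, $g(S)\ge\beta g(M)$. By (S2), $M$ maximizes $g$. So the comparison of $F(S)$ with $(\beta-\eps)F(W)$ is lopsided for every committee $W$, and the sample does not reverse it either.

\section{Proof of the Algorithmic Result in Section~\ref{sec:result}}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:main}: Main Algorithmic Result}

\begin{algorithm}[ht]
\caption{Greedy selection under a quota \cite{BCHMV}}\label{alg:greedy}
\begin{algorithmic}[1]
\State $S_0\gets\emptyset$
\For{$i=1,\dots,k$}
 \State $G\gets G_2$ if $i\le\ell$, and $G\gets G_1$ otherwise
 \State Choose $s_i\in G\setminus S_{i-1}$ maximizing $\hF(S_{i-1}+s_i)$, and set $S_i\gets S_{i-1}+s_i$
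\EndFor
\State \Return $S\coloneqq S_k$
\end{algorithmic}
\end{algorithm}

\noindent
The output of Algorithm~\ref{alg:greedy} has as many members in each group as $M$ does, and the claims about its cost are immediate. The guarantee follows from two lemmas.

\begin{lemma}[\textbf{Good steps give a good committee}]\label{lem:exchange}
Let $0<\beta\le1$ and assume (S3). Suppose that $g_{S_{i-1}}(s_i)\ge\beta\,g_{S_{i-1}}(y)$ whenever $s_i\notin M$ and $y\in M\setminus S$ is in the group of $s_i$. Then $g(S)\ge\beta\,g(M)$.
\end{lemma}

\begin{lemma}[\textbf{Lopsided comparisons are rarely reversed}]\label{lem:chernoff}
Let $(X_v,Y_v)_{v\in[n]}$ be independent copies of a random pair $(X,Y)\in[0,1]^2$. If $\Ex X\le(1-\rho)\,\Ex Y$ for some $\rho\in[0,1]$, then
\[
 \Pr\Big[\sum\nolimits_vX_v\ge\sum\nolimits_vY_v\Big]\ \le\ \exp\big(-n\rho^2\,\Ex Y/4\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main} assuming Lemmas~\ref{lem:exchange} and~\ref{lem:chernoff}]
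We may assume $m\ge2$ and $\beta>\eps$, as the claim is trivial otherwise. By submodularity, every marginal of $f$ lies in $[0,\tau]$. By submodularity and (S1), every marginal of a member of $M$ under $g$ or $\hg$ is at least $\alpha\tau$. Adding candidates one at a time gives $f(W,\cdot)\le k\tau$ for $|W|=k$, and $g(M)\ge k\alpha\tau$.

We define two families of bad events, indexed by objects that do not depend on the sample, and apply Lemma~\ref{lem:chernoff} to each event.
\begin{enumerate}[label=(\Alph*)]
\item Let $|T|<k$, and let $c\notin M$ and $y\in M$ be candidates outside $T$, from the same group, with $g_T(c)\le\beta g_T(y)$. The bad event is $\hF_T(c)\ge\hF_T(y)$. By (S4), the lemma applies with
\[
 X=\frac{f_T(c,\hsucc)}{\tau},\qquad Y=\frac{f_T(y,\hsucc)}{\tau},\qquad \rho=1-\gamma,\qquad \Ex Y\ge\alpha.
\]
\item Let $A$ and $W$ be sets of size $k$ with $g(A)\ge\beta g(M)$ and $g(W)\le g(M)$. The bad event is $(\beta-\eps)F(W)\ge F(A)$. The lemma applies with
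\[
 X=\frac{(\beta-\eps)f(W,\succ)}{k\tau},\qquad Y=\frac{f(A,\succ)}{k\tau},\qquad \rho=\frac{\eps}{\beta},\qquad \Ex Y\ge\alpha\beta.
\]
\end{enumerate}
In both cases $\rho^2\,\Ex Y\ge\alpha\min\{\eps,1-\gamma\}^2$, so by \eqref{eq:new} each bad event has probability at most $(\delta/m)^{4k}$. An event is determined by the pair $(T+c,T+y)$ or $(A,W)$, and there are at most $m^k$ nonempty sets of size at most $k$. Hence some bad event occurs with probability at most $2m^{2k}(\delta/m)^{4k}\le\delta$.

Suppose that none occurs. If $s_i\notin M$ and $y\in M\setminus S$ is in the group of $s_i$, then $y$ was available in step $i$, so $\hF_{S_{i-1}}(s_i)\ge\hF_{S_{i-1}}(y)$. As no event in (A) occurs, $g_{S_{i-1}}(s_i)>\beta g_{S_{i-1}}(y)$. Lemma~\ref{lem:exchange} now gives $g(S)\ge\beta g(M)$. As no event in (B) occurs,
\begin{equation}\label{eq:final}
 F(S)\ge(\beta-\eps)F(W)\quad\text{for every $W$ of size $k$ with $g(W)\le g(M)$.}
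\end{equation}
Finally, every $W$ of size $k$ satisfies $g(W)\le g(M)$: by (S2), exchanging a member of $W\setminus M$ for a member of $M\setminus W$ does not decrease $g$, and repeated exchanges lead to $M$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exchange}: One Pass from $M$ to $S$}

\begin{proof}
Since $S$ and $M$ have equally many members in each group, we can list $M$ as $y_1,\dots,y_k$ so that $y_i=s_i$ if $s_i\in M$, and otherwise $y_i$ is a member of $M\setminus S$ from the group of $s_i$. The set
\[
 U_i\coloneqq S_{i-1}\cup\{y_{i+1},\dots,y_k\}
\]
contains neither $s_i$ nor $y_i$. Moreover, $U_1+y_1=M$, $\;U_i+s_i=U_{i+1}+y_{i+1}$ for $i<k$, and $U_k+s_k=S$. Therefore
\begin{align*}
 g(M)-g(S)
 &=\sum_{i=1}^k\big(g_{U_i}(y_i)-g_{U_i}(s_i)\big)\\
 &\le\sum_{i=1}^k\big(g_{S_{i-1}}(y_i)-g_{S_{i-1}}(s_i)\big)
   \tag{by (S3), as $S_{i-1}\subseteq U_i$}\\
 &\le\Big(\frac1\beta-1\Big)\sum_{i=1}^k g_{S_{i-1}}(s_i)
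   \tag{by the hypothesis}\\
 &\le\Big(\frac1\beta-1\Big)\,g(S).
   \tag{as $g(\emptyset)\ge0$}
\end{align*}
Here an index with $y_i=s_i$ contributes zero to the first two sums and a nonnegative amount to the third. Rearranging gives $g(S)\ge\beta g(M)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:chernoff}: A Chernoff Bound for Comparisons}

\begin{proof}
Let $t\coloneqq\rho/2$. For $(x,y)\in[0,1]^2$ we have $(1+t)^{x-y}\le1+tx-t(1-t)y$. Indeed, the left side is convex, the right side is affine, and the inequality holds at the four corners; at $(0,1)$ it is equivalent to $1\le1+t^3$. Since $\Ex X\le(1-2t)\,\Ex Y$, taking expectations gives $\Ex\big[(1+t)^{X-Y}\big]\le1-t^2\,\Ex Y$. By Markov's inequality and independence,
\[
 \Pr\Big[\sum\nolimits_v(X_v-Y_v)\ge0\Big]\le\big(1-t^2\,\Ex Y\big)^n\le\exp\big(-nt^2\,\Ex Y\big).\qedhere
\]
\end{proof}

\begin{remark}[\textbf{What holds without comparisons across groups}]
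Condition (S2) is used only after \eqref{eq:final}. If it is assumed only within groups, as printed in \cite{BCHMV}, then the final exchanges can still be made whenever $|W\cap G_2|=\ell$. The theorem then holds with $\OPT$ replaced by the best latent score of a size-$k$ committee with exactly $\ell$ members from $G_2$. For modular rules such as SNTV and Borda, (S2) holds in full by the definition of $M$.
\end{remark}

\section{Impossibility Results}\label{sec:impossible}

This section is not needed for the proof. It shows that each correction in Remark~\ref{rem:printed} is necessary, and that the dependence on $\alpha$ in \eqref{eq:new} is optimal. In all three examples $G_1=\{z\}$, $G_2=\{a,b\}$, and $\ell=k$, so the output must be a subset of $\{a,b\}$. We write rankings as words, with the top candidate first. The \emph{mirror image} of an instance is obtained by exchanging $a$ and $b$.

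\begin{example}[\textbf{$\Omega(1/\alpha)$ rankings are necessary}]\label{ex:alpha}
Take SNTV and $k=1$. The latent ranking is $abz$ with probability $0.99$ and $baz$ otherwise. Independently, the bias keeps the ranking with probability $p>0$, and otherwise moves $z$ to the top. This instance and its mirror image are $(0.99p,1,\frac12)$-smooth.

Let $n\le1/(10p)$. With probability at least $0.9$, every biased ranking starts with $z$, and the oracle is then the same function in both instances. Given this oracle, any algorithm selects the weaker of $a$ and $b$ with probability at least $\frac12$ in one of the two instances. By Markov's inequality, the weaker candidate has latent score below $n/3$, and hence below $\OPT/2$, with probability at least $0.97$. So in that instance $\Pr[F(S)<\OPT/2]\ge0.45-0.03=0.42$.

The guarantee for $\eps=\frac12$ and $\delta=0.4$ therefore requires $n>1/(10p)=\Omega(1/\alpha)$. The printed direction of (S1) would allow $\alpha=1$, and hence a number of rankings independent of $p$.
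\end{example}

\begin{example}[\textbf{(S4) must cover zero marginals}]\label{ex:zero}
Take SNTV and $k=1$. The latent ranking is always $abz$, and the biased ranking is $abz$ or $baz$ with equal probability. Conditions (S1)--(S3) hold with $\alpha=\frac12$. If zero marginals are exempt, then order preservation between $\mu$ and $\hmu$ holds vacuously with $\beta=1$ and $\gamma=0$. The mirror image has the same law of biased rankings. So, for every $n$, any algorithm has $F(S)=0$ and $\OPT=n$ with probability at least $\frac12$ in one of the two instances.
\end{example}

\begin{example}[\textbf{(S2) within groups is not enough}]\label{ex:cross}
Take $\ell_1$-CC, $k=2$, and no bias. The rankings $abz$ and $baz$ have probability $0.3$ each, and $zab$ and $zba$ have probability $0.2$ each. Then $\tau=g(C)=2$ and
\[
 g(a)=g(b)=1.1,\qquad g(z)=0.8,\qquad g(\{a,b\})=1.6,\qquad g(\{a,z\})=g(\{b,z\})=1.7.
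\]
Thus $M=\{a,b\}$, and this is the only feasible output. Condition (S1) holds with $\alpha=0.15$. Since $a$ and $b$ have equal, positive marginals, (S2) holds within groups, (S3) holds, and (S4) holds vacuously with $\beta=0.99$ and $\gamma=0$, even when these conditions are imposed on all pairs from the same group. However, by the law of large numbers, $F(M)/\OPT\to16/17<0.98$ almost surely. The guarantee for $\eps=0.01$ therefore fails with probability tending to $1$ as $n\to\infty$.
\end{example}

\section{Conclusion and Future Work}

The effectiveness of representational constraints for smooth score functions follows from one pass of swaps and one bound on reversed comparisons. Neither step depends on there being two groups, or on the order in which the quotas are filled. The same proof therefore applies to any partition of the candidates, with the quota $|M\cap G|$ for each group $G$. The factor $k$ in \eqref{eq:new} comes only from the union bound over committees, and we leave open whether it is necessary.

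\end{document}
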